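# The worst-case number of turns of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Ye bounded the number of curved stretches of the central path of a linear program in $n$ variables by counting crossover events, of which there are at most $n^2/4$. We determine, within a factor $O(\log n)$, how many straight segments are needed in the worst case to follow the path in a sufficiently wide neighborhood, both for network flows and for general matrices.

For every minimum-cost flow problem with $n$ arcs that has a central path, $O(n^{3/2}\log n)$ segments suffice in a neighborhood of polynomial width, and $O(n^{7/4}\log^{3/2}n)$ suffice in an $\ell_2$-neighborhood of fixed radius. Some networks require $\Omega(n^{3/2})$ segments, and some matrices with entries $0,\pm1$ require $\Omega(n^2/\log n)$. The lower bounds hold for every self-concordant barrier and for arbitrarily wide neighborhoods. Only the right-hand side and the costs, not the matrix, depend on the barrier parameter and the width.

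## 1 Introduction

We study the pair of linear programs

$$\begin{array}{ll}\text{Primal:}&\min\ \mathbf c^T\mathbf x\quad\text{subject to}\quad A\mathbf x=\mathbf b,\ \ \mathbf x\ge\mathbf 0,\\ \text{Dual:}&\max\ \mathbf b^T\mathbf y\quad\text{subject to}\quad \mathbf s=\mathbf c-A^T\mathbf y\ge\mathbf 0,\end{array}\tag{1}$$

where $A$ has $n\ge2$ columns. We assume throughout that some feasible pair has $\mathbf x>\mathbf 0$ and $\mathbf s>\mathbf 0$. Write $X=\mathrm{diag}(\mathbf x)$, $S=\mathrm{diag}(\mathbf s)$, and $\mathbf e$ for the vector of ones. The *central path* consists of the feasible pairs $(\mathbf x(\mu),\mathbf s(\mu))$ with $XS\mathbf e=\mu\mathbf e$, $\mu>0$. As $\mu\to0$ it converges to an optimal pair $(\mathbf x^*,\mathbf s^*)$, whose supports $B$ and $N$ partition $\{1,\dots,n\}$.

For any feasible pair put $\mu=\mathbf x^T\mathbf s/n$. For $\eta,\gamma\in(0,1)$, the narrow and wide neighborhoods of the path are the closed sets of feasible pairs defined by

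$$\mathcal N_2(\eta):\ \|XS\mathbf e-\mu\mathbf e\|\le\eta\mu,\qquad\qquad \mathcal N_\infty(\gamma):\ XS\mathbf e\ge\gamma\mu\mathbf e .$$

A path-following method with straight steps traces a polygonal line in such a set. The least possible number of segments, called the straight-line complexity in [2], is a lower bound on its number of steps.

Vavasis and Ye [15] showed that this number is bounded in terms of $A$ alone. The path is nearly straight except around *crossover events*, and their simplified analysis [16] charges each event to a pair $(i\in N,\ j\in B)$. The resulting quadratic factor is still present in later bounds, such as the $O(n^{2.5}\log n\log(\bar\chi_A^*+n))$ iterations of [6], where $\bar\chi_A^*$ is the scaling-invariant form of the condition number in [15].

Mizuno, Megiddo and Tsuchiya [10] constructed an instance with quadratically many crossover events. However, an event only records that two variables change order. Variables in unrelated blocks of $A$ can do so without disturbing the path. The question is how many events really force a new segment.

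We answer this question within a factor $O(\log n)$, for wide neighborhoods whose width may depend on $A$.

- **Networks.** Let $A$ be a node-arc incidence matrix. For all $\mathbf b,\mathbf c$ satisfying our assumption, $O(n^{3/2}\log n)$ segments suffice in $\mathcal N_\infty(1/(4n^3))$ (Theorem 2). There are incidence matrices for which $\Omega(n^{3/2})$ segments can be forced, however wide the neighborhood (Theorem 4).
- **General matrices.** At most $n^2/4+1$ segments suffice in a neighborhood whose width depends only on $A$ (Theorem 1, a form of the count in [15, 16]). There are $0,\pm1$ matrices for which $\Omega(n^2/\log n)$ segments can be forced, however wide the neighborhood (Theorem 4).

For networks we also show that $O(\eta^{-1}n^{7/4}\log^{3/2}n)$ segments suffice in $\mathcal N_2(\eta)$ (Theorem 3), where the exponent given by [6] is $5/2$. Networks with capacities are included, since adding slack variables gives an equivalent problem with an incidence matrix (see Section 5). The upper bounds assert that polygonal lines exist; we do not propose a new algorithm.

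The exponential lower bounds of [1, 3] place a large parameter inside $A$, and that parameter must grow with the width of the neighborhood. In our examples $A$ stays fixed. We know of no earlier superlinear lower bound for totally unimodular matrices, and of no earlier subquadratic upper bound valid for all networks.

## 2 Turns

We first replace the central path by a combinatorial model. It is a version of the tropical central path of [1] and of the circuit estimates of [2, 7].

An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. Let $\kappa\ge1$ be the largest ratio between the absolute values of two nonzero entries of an elementary vector, with $\kappa=1$ if there is no such vector. For an incidence matrix, $\kappa=1$. We use the standard fact that every vector of $\ker A$ is a sum of at most $n$ elementary vectors whose nonzero entries agree with it in sign.

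Order $B$ so that the entries of $\mathbf x^*_B$ are $a_1\ge\dots\ge a_p$. Order $N$ so that the entries of $\mathbf s^*_N$ are $d_1\le\dots\le d_q$. Put $a_0=\infty$ and $d_0=0$. Let $B_j$ be the first $j$ indices of $B$, and $N_k$ the first $k$ indices of $N$.

For $0\le j\le p$ and $0\le k\le q$, let $L(j,k)$ consist of $B_j$ and of all $i$ such that $h_i>0$ for some $\mathbf h$ with

$$A\mathbf h=\mathbf 0,\qquad h_l\ge0\ \ (l\notin B_j),\qquad h_l=0\ \ (l\in N\setminus N_k).\tag{2}$$

These sets increase with $j$ and $k$. Taking $\mathbf h=\mathbf x(\mu)-\mathbf x^*$ shows that $L(p,q)$ contains every index. Also $L(0,0)=\emptyset$, because there (2) gives $\mathbf h\ge\mathbf 0$ and $\mathbf s(\mu)^T\mathbf h=\mathbf s^{*T}\mathbf h=0$. Hence

$$\xi_i(\mu)=\max\{\min(a_j,\ \mu/d_k):\ i\in L(j,k)\}$$

is positive and finite. Put $R=4n^3\kappa^2$.

**Lemma 1** *For all $i$ and $\mu>0$,*

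$$\frac{\xi_i(\mu)}{2n\kappa}\le x_i(\mu)\le2n^2\kappa\,\xi_i(\mu).$$

Proof. Write $\mathbf x,\mathbf s$ for the central pair. Every primal feasible $\mathbf x'$ satisfies $(\mathbf s-\mathbf s^*)^T(\mathbf x'-\mathbf x^*)=0$, that is,

$$\mathbf s^T\mathbf x'=\mathbf s^T\mathbf x^*+\mathbf s^{*T}\mathbf x'.\tag{3}$$

Taking $\mathbf x'=\mathbf x$ shows that $\mathbf s^T\mathbf x^*$ and $\mathbf s^{*T}\mathbf x$ are at most $n\mu$.

Let $(j,k)$ attain the maximum defining $\xi_i$. If $i\in B_j$, put $\mathbf x'=\mathbf x^*$. Otherwise choose an elementary $\mathbf h$ satisfying (2), with $h_i>0$ and $\|\mathbf h\|_\infty=1$, and put $\mathbf x'=\mathbf x^*+\xi_i\mathbf h$. In both cases $\mathbf x'$ is feasible, $x_i'\ge\xi_i/\kappa$, and $\mathbf s^{*T}\mathbf x'\le n\xi_id_k\le n\mu$. By (3), $x_i'\mu/x_i\le2n\mu$. This is the lower bound.

For the upper bound, note that $x_i^*\le\xi_i$, and suppose $x_i>x_i^*$. Some term $\mathbf h$ in the decomposition of $\mathbf x-\mathbf x^*$ has $h_i\ge(x_i-x_i^*)/n$. Its nonzero entries have absolute value at least $\lambda=h_i/\kappa$. Thus $h_l<0$ implies $x_l^*\ge\lambda$. If $l\in N$ and $h_l\ne0$, then $x_l\ge\lambda$, so $s_l^*\le n\mu/\lambda$.

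Therefore $\mathbf h$ satisfies (2) for some $(j,k)$ with $a_j\ge\lambda$ and $d_k\le n\mu/\lambda$. It follows that $\xi_i\ge\lambda/n$, and $x_i\le\xi_i+n^2\kappa\xi_i$. ∎

A *cell* is a pair $(j,k)$ with $1\le j\le p$ and $1\le k\le q$. The cells correspond to the pairs in $B\times N$ to which [16] charges crossover events. For a function $\phi$ of $(j,k)$, put

$$\Delta\phi(j,k)=\phi(j,k)-\phi(j-1,k)-\phi(j,k-1)+\phi(j-1,k-1).$$

**Definition.** A cell $(j,k)$ is a *turn* if $\Delta\phi(j,k)\ne0$, where $\phi$ is either the indicator of $i\in L(\cdot,\cdot)$ for some $i$, or the rank of the columns of $A$ indexed by $L(\cdot,\cdot)$. The number $a_jd_k$ is then a *turning value* of $\mu$. We write $T$ for the number of turns.

Let $\Theta(\mu)$ be the maximum of $\sum_{i\in F}\log\xi_i(\mu)$ over all column bases $F$ of $A$.

**Lemma 2** *Each $\xi_i$ is continuous and consists of at most $n$ pieces, each constant or proportional to $\mu$. On an interval with no turning value in its interior, $\Theta$ and all $\log\xi_i$ are affine functions of $\log\mu$.*

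Proof. By definition, $\xi_i$ equals some $a_j$ or some $\mu/d_k$ on each piece. Both $\xi_i$ and $\mu/\xi_i$ are nondecreasing, so each of these $p+q=n$ expressions is used on at most one maximal piece.

For $a>0$, let $j(a)$ be the last $j$ with $a_j\ge a$, and $k(a)$ the last $k$ with $d_k\le\mu/a$. Then $\{i:\xi_i(\mu)\ge a\}=L(j(a),k(a))$. Let $\phi$ be one of the functions in the definition, extended by zero to negative arguments. Its value at a point is the sum of $\Delta\phi$ over all points that are no larger in either coordinate. Since $\phi(0,0)=0$, for small $\epsilon>0$ we get

$$\int_\epsilon^\infty\phi(j(a),k(a))\,\frac{da}a=\sum_{(j,k)\ne(0,0)}\Delta\phi(j,k)\,\log\frac{\min(a_j,\mu/d_k)}{\epsilon}.$$

For an indicator, the left side is $\log\xi_i-\log\epsilon$. For the rank, it is $\Theta-\operatorname{rank}(A)\log\epsilon$, by the greedy algorithm for bases. On the right, terms with $j=0$ or $k=0$ are affine in $\log\mu$. Any other nonzero term changes slope only at its turning value. ∎

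A *chord* is a segment joining two points of the central path, or joining one such point to $(\mathbf x^*,\mathbf s^*)$.

**Theorem 1** *Every point of the central path is joined to $(\mathbf x^*,\mathbf s^*)$ by at most $T+1\le n^2/4+1$ chords lying in $\mathcal N_\infty(1/R)$.*

Proof. Cut the range of $\mu$ at the turning values. On each resulting interval, both $\xi_i$ and $\mu/\xi_i$ are affine in $\mu$. By Lemma 1, the inequalities

$$x_i\ge\frac{\xi_i(\mu)}{2n\kappa},\qquad s_i\ge\frac{\mu}{2n^2\kappa\,\xi_i(\mu)}$$

hold at the ends of the corresponding chord. The quantity $\mu=\mathbf x^T\mathbf s/n$ is affine on feasible pairs, so they hold along the whole chord. Their product is $x_is_i\ge\mu/R$. The last chord is obtained as a limit. Finally, $T\le pq\le n^2/4$. ∎

## 3 A network has few turns

In this section and the next, $A$ is the incidence matrix of a digraph with $n$ arcs and no isolated nodes.

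Subdivide each arc $i=(v,w)$ by a new vertex $m_i$, obtaining $\nu\le3n$ vertices. The arc $(m_i,w)$ is permanent, and so is $(v,m_i)$ if $i\in B$. If $i$ is the $k$th index of $N$, let $g_k$ be the arc $(v,m_i)$. If $i$ is the $j$th index of $B$, let $f_j$ be a new arc $(w,v)$. The digraph $H(j,k)$ consists of the permanent arcs together with $f_1,\dots,f_j$ and $g_1,\dots,g_k$.

"Component" will mean strongly connected component. We write $v\sim w$ *at* $(j,k)$ if $v$ and $w$ lie in one component of $H(j,k)$. Let $\rho(j,k)$ be the number of components. Let $c_v(j,k)$ be 1 if the component of $v$ contains another vertex, and 0 otherwise.

Decomposing (2) into cycles shows that $i\in L(j,k)$ exactly when $c_{m_i}(j,k)=1$. Two original nodes are connected by arcs of $L(j,k)$, ignoring directions, exactly when they lie in one component. The remaining components are the $n-|L(j,k)|$ isolated midpoints. Hence

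$$\operatorname{rank}A_{L(j,k)}=\nu-\rho(j,k)-|L(j,k)|.$$

It therefore suffices to count the cells where $\Delta\rho\ne0$ or some $\Delta c_v\ne0$. Within this section we call all such cells turns.

We make two observations. Column $j$ and row $k$ of the grid will both be called *lines*.

(i) If $\phi$ takes values in $\{0,1\}$ and is nondecreasing in both arguments, then $\Delta\phi\ne0$ in at most two cells of any line. Indeed, $\phi(j,\cdot)-\phi(j-1,\cdot)$ is the indicator of an interval, and likewise for rows.

(ii) At a turn $(j,k)$, one component of $H(j,k)$ contains both ends of $f_j$ and of $g_k$. Indeed, the way a component splits when these arcs are removed depends only on the arcs inside it. A component that misses one of them contributes nothing to the mixed differences.

List the vertices in a uniformly random order $u_1,\dots,u_\nu$. The *root* of a component is its first vertex in this order. Random representatives of this kind are familiar from reachability algorithms [5, 13]. The root of a turn is the root of the component in (ii).

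Each line has an increasing *chain* of components. For column $j$, these are the components containing the head of $f_j$ at $(j,0),\dots,(j,q)$. For row $k$, they are those containing the head of $g_k$ at $(0,k),\dots,(p,k)$. Let $S_k(u)$ be the largest member with root $u$ in the chain of row $k$, or $\emptyset$ if there is none. Put

$$M_u=\sum_{k=1}^q|S_k(u)|.$$

**Lemma 3** *The probability that $u_r$ is a root in the chain of a given line is at most $1/r$. Moreover, $\mathbb E\,M_{u_r}\le4n\nu/r^2$.*

Proof. Number the vertices, independently of the random order, so that all members of the chain are initial segments. A member with root $u_r$ contains $u_r$ and none of $u_1,\dots,u_{r-1}$. So $u_r$ has the smallest number among these $r$ vertices. This event has probability $1/r$ and is independent of the set of their numbers.

For $r\ge2$, the size of that member is less than the second smallest of these numbers, whose mean is $2(\nu+1)/(r+1)$. Thus $\mathbb E|S_k(u_r)|\le4\nu/r^2$. This is also true for $r=1$. Now sum over $k$. ∎

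Call a turn $(j,k)$ with root $u$ *regular* if the following three conditions hold:

- the chain of column $j$ already has root $u$ at $(j,k-1)$;
- the chain of row $k$ already has root $u$ at $(j-1,k)$;
- $\Delta c_u(j,k)=0$.

For each line and each root in its chain, at most one turn violates the corresponding condition among the first two. By (i), at most two violate the third. Lemma 3 gives

$$\mathbb E\,(\text{number of irregular turns})\le3n(1+\log\nu).\tag{4}$$

Fix a vertex $u$, and let $\chi_v$ be the indicator of $v\sim u$.

**Lemma 4** *At each regular turn with root $u$, some vertex $v$ has $\Delta\chi_v\ne0$.*

Proof. Adding an arc can only merge several components into the one containing its head. By the first two conditions, the partitions at $(j,k-1)$, $(j-1,k)$ and $(j,k)$ all arise from the partition at $(j-1,k-1)$ by merging some components with that of $u$.

Choose one vertex from each component at $(j-1,k-1)$. On these four points, $\rho$ is a constant minus the sum of the chosen $\chi_v$. This settles the case $\Delta\rho\ne0$.

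Otherwise $\Delta c_v\ne0$ for some $v$, and $v\ne u$ by the third condition. Then $v$ is alone in its component at $(j-1,k-1)$, so $c_v=\chi_v$ on the four points. ∎

Choose such a $v$ for each regular turn with root $u$, and call it the *witness*. For some $k'\in\{k-1,k\}$ we have $v\sim u$ at $(j,k')$ but not at $(j-1,k')$. The turn is *outward* if there is no path from $u$ to $v$ at $(j-1,k')$. Otherwise there is no path from $v$ to $u$, and the turn is *inward*.

Let $\beta_v(j)$ be the least $k$ for which $H(j,k)$ has a path from $u$ to $v$, or $\infty$ if there is none. This function is nonincreasing. An outward turn $(j,k)$ with witness $v$ satisfies

$$\beta_v(j)\le k\le\beta_v(j-1),\qquad\beta_v(j)<\beta_v(j-1).\tag{5}$$

Call $(j,\beta_v(j))$ a *source* whenever $j\ge1$ and $\beta_v(j)<\beta_v(j-1)$. The next lemma says that all vertices share a small set of sources.

**Lemma 5** *For fixed $u$, there are at most $2n$ distinct sources.*

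Proof. At most $p$ sources have second coordinate 0. Let $(j,k)$ be any other source, arising from $v$. Then $v$ is reachable from $u$ at $(j,k)$, but neither at $(j-1,k)$ nor at $(j,k-1)$. So a simple path from $u$ to $v$ in $H(j,k)$ uses both $f_j$ and $g_k$.

Suppose $g_k$ comes first. Then the tail of $f_j$ is reachable at $(j-1,k)$. It is not reachable at $(j-1,k-1)$, since otherwise the rest of the path would reach $v$ at $(j,k-1)$. Thus $k$ is determined by $j$.

If $f_j$ comes first, then in the same way $j$ is determined by $k$. The total is at most $2p+q$. ∎

**Lemma 6** *There are at most $16\sqrt{nM_u}$ regular turns with root $u$.*

Proof. Let $\mathcal T$ be the set of outward ones. We show that $|\mathcal T|\le8\sqrt{nM_u}$. The inward ones are counted in the same way, using paths into $u$ and Lemma 5 for the reversed digraph.

The witness of $(j,k)$ belongs to $S_k(u)$, so (i) gives $|\mathcal T|\le2M_u$. This suffices if $M_u\le n$. Otherwise put $D=\lceil\sqrt{M_u/n}\,\rceil$.

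Call $(j,k)\in\mathcal T$, with witness $v$, *interior* if column $j$ contains at least $D$ members of $\mathcal T$ in the rows $[\beta_v(j),k)$ and at least $D$ in the rows greater than $k$. Any other member of $\mathcal T$ is among the first $D$ at or after a source in its column, or among the last $D$ in its column. By Lemma 5, at most $3nD$ members are not interior.

Fix $v$, and let $K_v=\{k:v\in S_k(u)\}$. List the interior turns with witness $v$, keeping one from each column in which they occur:

$$(j_1,k_1),\dots,(j_t,k_t),\qquad j_1<\dots<j_t.$$

By (i), at least half of them are kept. For $i\ge2$, (5) and the definition of an interior turn give

$$k_i\le\beta_v(j_i-1)\le\beta_v(j_{i-1})<k_{i-1}.\tag{6}$$

Put $k_0=\infty$. We claim that each of the disjoint intervals $[k_i,k_{i-1})$ contains at least $D$ elements of $K_v$. Consider the $D$ members of $\mathcal T$ that follow $(j_i,k_i)$ in its column.

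*Case 1: all of them lie in rows less than $k_{i-1}$.* At each such turn $(j_i,k)$, the component of $u$ has root $u$ and contains both $v$ and the head of $g_k$. Hence $k\in K_v$.

*Case 2: one of them lies in a row $k^+\ge k_{i-1}$.* Then $i\ge2$. Column $j_{i-1}$ contains $D$ members $(j_{i-1},k)$ of $\mathcal T$ with $\beta_v(j_{i-1})\le k<k_{i-1}$. By (6), their rows lie in $[k_i,k_{i-1})$. For such a row, consider the component of $u$ at $(j_i,k)$.

- It contains the head of $g_k$, as it already does at $(j_{i-1},k)$.
- It contains $v$, as it already does at $(j_i,k_i)$.
- It has root $u$, because $u$ is still the root at $(j_i,k^+)$.

Hence $k\in K_v$, and the claim follows.

Thus $t\le|K_v|/D$. Since $\sum_v|K_v|=M_u$, we obtain

$$|\mathcal T|\le3nD+2M_u/D\le8\sqrt{nM_u}.\qquad∎$$

**Theorem 2** *If $A$ is an incidence matrix, then $T=O(n^{3/2}\log n)$. Consequently every point of the central path is joined to $(\mathbf x^*,\mathbf s^*)$ by $O(n^{3/2}\log n)$ chords lying in $\mathcal N_\infty(1/(4n^3))$.*

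Proof. By Lemmas 3 and 6 and Jensen's inequality, the expected number of regular turns with root $u_r$ is at most $32n\sqrt\nu/r$. Sum over $r$ and add (4). The total number of turns does not depend on the random order, so it is at most $35n\sqrt\nu\,(1+\log\nu)$. Now use $\nu\le3n$ and Theorem 1 with $\kappa=1$. ∎

## 4 The narrow neighborhood

Put $t=\log\mu$, and define

$$u_i=\frac{d\log x_i(\mu)}{dt},\qquad\sigma_i=\frac{d\log\xi_i(\mu)}{dt}\in\{0,1\},\qquad\delta(t)=\|\mathbf u-\boldsymbol\sigma\|.$$

Let $U=X^{-1}\ker A$. Then $\mathbf u\in U$. The vector $\mathbf e-\mathbf u$ is the logarithmic derivative of $\mathbf s$, so it lies in $U^\perp$. Thus $\mathbf u=P\mathbf e$, where $P$ is the orthogonal projection onto $U$. Recall that now $R=4n^3$.

An interval on which $\boldsymbol\sigma$ is constant is polarized in the sense of [2]. We show that the integral of $\delta$ controls the number of chords needed on it, and then estimate this integral.

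**Lemma 7** *If $\boldsymbol\sigma$ is constant on $(t_1,t_0)$ and $\int_{t_1}^{t_0}\delta\,dt\le\eta/2$, then the chord between these parameters lies in $\mathcal N_2(\eta)$. The value $t_1=-\infty$ is allowed.*

Proof. It suffices to treat finite $t_1$. Put $r_i=x_i(\mu_1)/x_i(\mu_0)$ and $r_i'=s_i(\mu_1)/s_i(\mu_0)$, so that $r_ir_i'=\mu_1/\mu_0<1$. Let $\epsilon_i=|\int_{t_1}^{t_0}(u_i-\sigma_i)\,dt|$. Then $\|\boldsymbol\epsilon\|\le\eta/2<1/2$.

One of $r_i,r_i'$ equals $e^{\pm\epsilon_i}$, and the other lies in $(0,e^{1/2})$. Hence $|(r_i-1)(r_i'-1)|\le2\epsilon_i$. At the point of the chord with $\mu=(1-\alpha)\mu_0+\alpha\mu_1$, expansion gives

$$x_is_i-\mu=-\alpha(1-\alpha)\mu_0\,(r_i-1)(r_i'-1).$$

Since $(1-\alpha)\mu_0\le\mu$, this vector has norm at most $\eta\mu$. ∎

**Lemma 8** $\displaystyle\int_{-\infty}^{\infty}\delta^2\,dt\le n^2\log R.$

Proof. Since $\|\mathbf u\|^2=\mathbf e^T\mathbf u$ and $\sigma_i^2=\sigma_i$,

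$$\delta^2=\sum_i(1-2\sigma_i)(u_i-\sigma_i)=\sum_i(1-2\sigma_i)\,\frac d{dt}\log\frac{x_i}{\xi_i}.$$

By Lemma 1, the integral of the $i$th term over any interval within one piece of $\xi_i$ is at most $\log R$. By Lemma 2, there are at most $n$ pieces for each $i$. ∎

The next lemma is the reason for including the rank in the definition of a turn.

**Lemma 9** *If $d>0$ and $(t-d,t+d)$ contains the logarithm of no turning value, then $\delta(t)\le64n^8e^{-d}$.*

Proof. Let $I=\{i:\sigma_i=0\}$ and $J=\{i:\sigma_i=1\}$. Let $F$ be a basis, that is, a spanning forest, attaining $\Theta$ at $t$. On $[t-d,t+d]$, both $\Theta$ and the weight of $F$ are affine. They agree at the midpoint, so $F$ has maximum weight on the whole interval.

If $i\in F$ lies on the fundamental cycle of $l\notin F$, it follows that $\xi_i\ge\xi_l$ on the interval. If also $\sigma_i\ne\sigma_l$, then $\log(\xi_i/\xi_l)$ has slope $\pm1$, so it is at least $d$ at $t$. In that case $x_l/x_i\le Re^{-d}$.

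Write $\bar F$ for the complement of $F$. We have

$$U=\{\mathbf w:\mathbf w_F=Z\mathbf w_{\bar F}\},\qquad U^\perp=\{\mathbf w:\mathbf w_{\bar F}=-Z^T\mathbf w_F\},$$

where $Z_{il}=\pm x_l/x_i$ if $i$ lies on the fundamental cycle of $l$, and $Z_{il}=0$ otherwise. The part of $Z$ linking $I$ with $J$ has norm at most $nRe^{-d}$.

Let $\mathbf w^J$ denote $\mathbf w$ with its entries outside $J$ set to zero, and define $\mathbf w^I$ likewise. For $\mathbf w$ in either subspace, substituting these vectors into the equation of that subspace leaves a residual that comes only from this part of $Z$. Therefore

$$\begin{aligned}\operatorname{dist}(\mathbf w^J,U)&\le nRe^{-d}\|\mathbf w\|\quad&&(\mathbf w\in U),\\ \operatorname{dist}(\mathbf w^I,U^\perp)&\le nRe^{-d}\|\mathbf w\|\quad&&(\mathbf w\in U^\perp).\end{aligned}\tag{7}$$

Take $\mathbf w=\mathbf e-X^{-1}\mathbf x(e^{-d}\mu)\in U$. By Lemma 1, the ratio $x_i(e^{-d}\mu)/x_i(\mu)$ is at most $R$ on $I$ and at most $Re^{-d}$ on $J$. So $\|\mathbf w\|\le\sqrt nR$ and $\|\mathbf w^J-\boldsymbol\sigma\|\le\sqrt nRe^{-d}$. By (7),

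$$\operatorname{dist}(\boldsymbol\sigma,U)\le2n^{3/2}R^2e^{-d}.$$

Taking $\mathbf w=\mathbf e-S^{-1}\mathbf s(e^{-d}\mu)\in U^\perp$ gives the same bound for $\operatorname{dist}(\mathbf e-\boldsymbol\sigma,U^\perp)$. Finally,

$$\mathbf u-\boldsymbol\sigma=P(\mathbf e-\boldsymbol\sigma)-(\boldsymbol\sigma-P\boldsymbol\sigma),$$

so $\delta$ is at most the sum of these two distances. ∎

**Theorem 3** *If $A$ is an incidence matrix, then every point of the central path is joined to $(\mathbf x^*,\mathbf s^*)$ by $O(\eta^{-1}n^{7/4}\log^{3/2}n)$ chords lying in $\mathcal N_2(\eta)$.*

Proof. Put $\Lambda=\log(64n^8)$. Let $E$ be the set of $t$ within distance $\Lambda$ of the logarithm of a turning value. Its measure is at most $2\Lambda T$. Apply the Cauchy–Schwarz inequality and Lemma 8 on $E$, and Lemma 9 outside $E$. With Theorem 2, this gives

$$\int_{-\infty}^\infty\delta\,dt\le\sqrt{2\Lambda T\,n^2\log R}+2T=O(n^{7/4}\log^{3/2}n).\tag{8}$$

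Cut the range of $t$ at the turning values, and subdivide it until Lemma 7 applies to every interval. At most $T+1+(2/\eta)\int\delta\,dt$ intervals are needed. ∎

The same estimate applies to the curvature integral of Sonnevend, Stoer and Zhao [14], for which Monteiro and Tsuchiya [11] gave the first bound depending only on $A$.

**Corollary 1** *If $A$ is an incidence matrix, then, with dots denoting derivatives in $\mu$,*

$$\int_0^\infty\|\mu\,\dot X\dot S\mathbf e\|^{1/2}\,\frac{d\mu}\mu=O(n^{7/4}\log^{3/2}n).$$

Proof. The vector $\mu\dot X\dot S\mathbf e$ has entries $u_i(1-u_i)$, so its norm is at most $\delta+\delta^2$. The integrand is therefore at most $\sqrt\delta+\delta$. On $E$ use $\sqrt\delta\le1+\delta$. Outside $E$, the integral of $\sqrt\delta$ is at most $4T$ by Lemma 9. Now apply (8). ∎

## 5 Many turns can be forced

We state the lower bounds without reference to a barrier. Call a primal feasible $\mathbf x$ *$\gamma$-central* if $\mathbf x\ge\gamma\mathbf x'$ for every feasible $\mathbf x'$ with $\mathbf c^T\mathbf x'\le\mathbf c^T\mathbf x$. This is the neighborhood of the max central path of [2]. It covers the usual neighborhoods, as follows.

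- If $(\mathbf x,\mathbf s)\in\mathcal N_\infty(\gamma)$ and $\mu>0$, then $s_ix_i'\le\mathbf s^T\mathbf x'\le\mathbf s^T\mathbf x\le ns_ix_i/\gamma$. So $\mathbf x$ is $(\gamma/n)$-central. Also $\mathcal N_2(\eta)\subseteq\mathcal N_\infty(1-\eta)$.
- Let $\mathbf x$ lie on the central path of a $\vartheta$-self-concordant barrier. The derivative of the barrier at $\mathbf x$ toward $\mathbf x'$ is nonnegative, so $\mathbf x'-\mathbf x$ has local norm at most $\vartheta+2\sqrt\vartheta$ [12, Theorem 4.2.5]. The unit ball of the local norm around $\mathbf x$ is feasible. Hence $\mathbf x-(\mathbf x'-\mathbf x)/(\vartheta+2\sqrt\vartheta)\ge\mathbf 0$, and $\mathbf x$ is $(1+\sqrt\vartheta)^{-2}$-central.
- If $\mathbf x$ is $\gamma$-central, then any feasible point with the same objective value that dominates $\gamma'\mathbf x$ is $\gamma\gamma'$-central.

**Theorem 4** *There exist*

*(a) for each integer $r\ge2$, an incidence matrix $A$ with $n=5r^2$ columns, for which we put $M=r(r-1)^2$;*

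*(b) for infinitely many $n$, a $0,\pm1$ matrix $A$ with $n$ columns, for which we put $M=n^2/(100\log_2n)$;*

*with the following property. For every $\gamma\in(0,1)$ there are integer vectors $\mathbf b$ and $\mathbf c\ge\mathbf 0$ such that (1) has a central path, a bounded primal feasible set, and optimal value 0. Every feasible polygonal line that starts at a point whose objective value is at least $\gamma$ times the largest feasible value, ends at an optimal point, and has all its nonoptimal points $\gamma$-central, has more than $M$ segments.*

The starting condition holds at the analytic center of a $\vartheta$-self-concordant barrier when $\gamma\le(1+\sqrt\vartheta)^{-2}$, because the argument above then applies to every feasible $\mathbf x'$.

As in [1, 3], the proof realizes minima and maxima by linear inequalities. Both examples use the same family of functions. Let $Q$ be a multiple of $r$ with $Q\ge2r$. For real $t$, put

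$$\psi_h(t)=\min(h,\ t-rh)\quad(1\le h\le Q),\qquad Y_i(t)=\max_{h\equiv i\ (\mathrm{mod}\ r)}\psi_h(t).$$

Subscripts of $Y$ are read modulo $r$. Let $\mathcal J$ be the set of integers

$$t=l+rl',\qquad r<l'\le Q,\quad l'-r<l<l'.$$

These are distinct, since $t=(r+1)l'-(l'-l)$. Thus $|\mathcal J|=(Q-r)(r-1)$.

**Lemma 10** *For every real $t$, the sequence $Y_1(t),\dots,Y_r(t)$ is a cyclic shift of a sequence that first increases and then decreases. For $t=l+rl'\in\mathcal J$ and $|\theta|\le1/2$, both $\min(Y_l,Y_{l'})$ and the $(l'-l+1)$th largest of the $Y_i$ take the value $l+\min(0,\theta)$ at $t+\theta$.*

Proof. The sequence $\psi_h(t)$ is concave in $h$. Its $r$ largest values therefore occupy $r$ consecutive indices, one in each residue class. This proves the first statement.

At $t=l+rl'$, we have $\psi_h\ge l+1$ for $l<h<l'$, and $\psi_h\le l-1$ for $h<l$ or $h>l'$. Replacing $t$ by $t+\theta$ changes each value by at most $1/2$. Also $\psi_l(t+\theta)=l$ and $\psi_{l'}(t+\theta)=l+\theta$.

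The indices $l,\dots,l'$ have distinct residues. So at $t+\theta$ we have $Y_l=l$ and $Y_{l'}=l+\theta$. Of the other $Y_i$, exactly $l'-l-1$ are at least $l+1/2$, and the rest are at most $l-1/2$. ∎

*Proof of Theorem 4.* Choose an integer $\tau>(2Q^2/\gamma)^2$, with $Q$ as specified below. For a variable $x_i$, let $\bar x_i(t)$ be its maximum over the feasible points of objective value at most $\tau^t$. We construct programs in which, for each $t=l+rl'\in\mathcal J$, some variable satisfies

$$Q^{-1}\tau^{\,l+\min(0,\theta)}\le\bar x_i(t+\theta)\le Q\,\tau^{\,l+\min(0,\theta)}\qquad(|\theta|\le1/2).\tag{9}$$

*Construction (a).* Let $Q=r^2$. Take nodes $o,v_1,\dots,v_r,w_1,\dots,w_r$, with subscripts modulo $r$. For $1\le h\le Q$, add arcs $(o,v_h)$ and $(w_h,o)$, each with capacity $\tau^h$ and unit cost $\tau^{rh}$. Add all $r^2$ arcs $(v_i,w_j)$, with cost zero and no upper bound. The problem is to find a circulation of minimum cost.

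If the total cost is at most $\tau^t$, each arc numbered $h$ carries at most $\tau^{\psi_h(t)}$. Hence $(v_i,w_j)$ carries at most $r\,\tau^{\min(Y_i(t),Y_j(t))}$. Conversely, $\frac12\tau^{\min(Y_i(t),Y_j(t))}$ units can be sent around a triangle through this arc at cost at most $\tau^t$. By Lemma 10, the flow on $(v_l,w_{l'})$ satisfies (9).

To obtain the form (1), replace each arc $(v,w)$ of capacity $a$ by a new node $z$ with demand $a$ and arcs $(v,z)$ and $(w,z)$. Increase the supply of $w$ by $a$. The first arc carries the old flow at the old cost, and the second carries its slack at cost zero. The result is an incidence matrix with $5r^2$ columns, and $|\mathcal J|=M$.

*Construction (b).* Let $K\ge2$, $r=2^K$ and $Q=Kr$. Batcher's bitonic merger [4] has $K$ levels of $r/2$ comparators. It sorts every cyclic shift of a sequence that first increases and then decreases.

Take variables $0\le z_h\le\tau^h$ with costs $\tau^{rh}$, for $1\le h\le Q$. Take also one nonnegative variable of cost zero for each wire of the merger. Constrain input wire $i$ to be at most $\sum_{h\equiv i}z_h$. For a comparator with inputs $\omega,\omega'$, larger output $\omega^+$ and smaller output $\omega^-$, impose

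$$\omega^+\le\omega+\omega',\qquad\omega^-\le\omega,\qquad\omega^-\le\omega'.$$

Let $W$ be the number carried by a wire when the merger is fed $Y_1(t),\dots,Y_r(t)$. If the cost is at most $\tau^t$, induction over the levels bounds the variable of that wire by $K2^K\tau^W=Q\tau^W$. Conversely, setting $z_h=\tau^{\psi_h(t)}/Q$ and each wire variable to $\tau^W/Q$ is feasible and costs at most $\tau^t$. By Lemma 10, an output wire satisfies (9).

After slack variables are added, the matrix has entries $0,\pm1$ and $n=2Q+2r+5Q/2\le6Q$ columns. Therefore

$$|\mathcal J|\ge\frac Q2\cdot\frac{3r}4=\frac{3Q^2}{8K}\ge\frac{n^2}{96\log_2n}\ge M.$$

*Counting segments.* In both constructions, $A$ is independent of $\tau$ and the optimal value is 0. The primal feasible set is bounded and contains a positive point, so the central path exists. The largest objective value is at least $\tau^{(r+1)Q}$, while every $t\in\mathcal J$ is at most $(r+1)Q-1$. Thus the polygonal line starts at a value greater than $\tau^{t+1/2}$ for every $t\in\mathcal J$.

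Fix $t\in\mathcal J$. Suppose that no vertex of the line has objective value in $(\tau^{t-1/2},\tau^{t+1/2})$. Then one segment contains points $\mathbf x^-,\mathbf x^0,\mathbf x^+$ with values $\tau^{t-1/2},\tau^t,\tau^{t+1/2}$. They satisfy $\mathbf x^0=(1-\lambda)\mathbf x^-+\lambda\mathbf x^+$, where $\lambda=1/(1+\sqrt\tau)$. For the variable in (9),

$$\gamma\,\tau^l/Q\le x_i^0\le x_i^-+\lambda x_i^+\le2Q\,\tau^{\,l-1/2}.$$

This contradicts the choice of $\tau$. The $|\mathcal J|$ open intervals are disjoint, and each contains the objective value of an intermediate vertex. Hence the line has more than $M$ segments. ∎

Theorems 1, 2 and 4 leave a factor $O(\log n)$ open in the wide neighborhood. In the narrow neighborhood we have only placed the exponent for networks between $3/2$ and $7/4$. Interior point methods whose work is governed by the least number of segments are developed in [2, 8]; our proofs do not use those results. We do not know whether Theorem 2 extends to all totally unimodular matrices. By Theorem 4(b), it does not extend to all $0,\pm1$ matrices.
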